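# Quantifying the Value of Intermediate Observations for Network Sensitivity Analysis Using Batched Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract—** Sensitivity analysis of a networked process can use measurements of its intermediate nodes. This paper asks how much they improve the best possible estimates of the Sobol indices. The network is a known directed acyclic graph with independent uniform inputs and unknown node functions of Hölder smoothness $s\ge1$. The data are $m$ noiseless runs at chosen inputs. For a graph parameter $\kappa$, which is at most the largest in-degree, no method has worst-case error of smaller order than $m^{-1/2-s/\kappa}$. With all nodes observed, $r$ batches of runs attain error $m^{-\min\{r,\,1/2+s/\kappa\}}$, up to a logarithmic factor when the two exponents coincide. For $r=1$, observing the output suffices. These exponents are optimal in the worst case over graphs of bounded in-degree. In that worst case, output observations alone cannot exceed exponent 1, even under fully sequential design. For every tree whose node variances are bounded below, we also determine the exact one-batch exponent.

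*Note to Practitioners—* For rough subprocesses ($s<\kappa/2$), knowing the network already gives the best possible rate, and intermediate sensors improve only the constant. For smoother subprocesses, the sensors should also be used to decide where to run next. They reveal the rarely visited conditions under which a fitted model is still unreliable. The results assume noiseless measurements and concern a fixed network as the number of runs grows.

## I. INTRODUCTION

Variance-based sensitivity analysis tells an engineer which inputs of a process cause the variability of its output. Its standard measures are the Sobol indices [1], and its main obstacle is the cost of running the process. When the process is a network of subprocesses, one may hope to lower that cost by measuring the intermediate variables.

Liu, Banerjee, and Choe [2] developed this idea for directed acyclic graphs (DAGs). Their network polynomial chaos expansion (PCE) relates each node to its direct predecessors, using one random sample of all the node values. The sample size needed to solve its regression problems depends on local numbers of variables, rather than on the number of inputs. They prove convergence as the polynomial orders grow and report large empirical savings.

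Their method has two advantages over a black-box method: it knows the graph, and it sees the intermediate nodes. This raises a question. *Once the graph is known, what are the intermediate observations worth, and do they make the attainable accuracy depend only on local structure?*

For an unstructured function of $n$ variables with smoothness $s$, the optimal error of randomized integration is of order $m^{-1/2-s/n}$ [3]. Compositional structure replaces $n$ by a local dimension in noisy regression [4], where errors cannot fall below $m^{-1/2}$. For noiseless output data, Grohs, Lanthaler, and Trautner [5] showed that the $L^t$ recovery exponent on neural network approximation spaces is at most $1/t+1/n$. Intermediate outputs guide sequential design for nested codes [6] and for optimization of function networks [7]. Sobol indices of a fully specified Bayesian network are computed in [8]. To our knowledge, the minimax value of intermediate observations for smooth networks has not been determined.

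The main contribution of this paper is to determine it in the model of Sec. II, which has uniform inputs, smoothness $s\ge1$, and noiseless runs. The table gives the optimal error exponent in the worst case over DAGs of in-degree at most $k\ge2$.

| Observed | One batch | $r$ batches | Fully sequential |
|---|---|---|---|
| Output only | $\min\{1,\frac12+\frac sk\}$ | $\min\{1,\frac12+\frac sk\}$ | $\min\{1,\frac12+\frac sk\}$ |
| All nodes | $\min\{1,\frac12+\frac sk\}$ | $\min\{r,\frac12+\frac sk\}$ | $\frac12+\frac sk$ |

Neither sensors nor adaptivity improve the worst-case exponent alone. Together, they gain one power of $1/m$ per batch until the smoothness limit is reached. We also find the fully sequential rate of every DAG, and the one-batch exponent of every tree whose node variances are bounded below.

Several ingredients have precedents. Using intermediate values to certify predictions goes back to Rivest and Sloan [9], and resampling the uncertified region is used in active learning [10]. Our lower bounds combine Bakhvalov's random signs [3], a randomly placed bump as in [5], and a nesting of such bumps in the spirit of pointer chasing [11].

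Sec. II gives the model. Sec. III presents the estimator and all proofs. Sec. IV evaluates the rates on three graphs, including the manufacturing networks of [2]. Sec. V concludes.

## II. TECHNICAL BACKGROUND

### A. Network model

Let $G$ be a DAG with $n\ge2$ sources and one sink. The sources carry independent uniform inputs $\xi=(\xi_1,\dots,\xi_n)$ on $[0,1]$, with joint law $\mu$. Every other node $v$ carries $x_v=f_v(z_v)$, where $z_v$ lists the values of its $k_v$ direct predecessors. The sink carries the output $y$.

Fix $s\ge1$ and put $p=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $p$ and the $(s-p)$-Hölder constants of those of order $p$. For vectors, $|\cdot|$ is the maximum norm.

**Assumption 1.** Each unknown $f_v$ maps $[0,1]^{k_v}$ to $[0,1]$ and satisfies $\|f_v\|_{C^s}\le B$. Moreover, $\operatorname{Var}(y)\ge\sigma^2$.

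Let $\mathcal F$ be this class, and let $\mathcal F^\circ$ be the subclass in which every node has variance at least $\sigma^2$. We take $B$ sufficiently large and $\sigma>0$ sufficiently small, depending only on $G$ and $s$. Positive constants $c,C$ may depend on $G,s,B,\sigma$ and the number of batches. All bounds are stated for sufficiently large $m$.

Let $\kappa_v$ be the largest number of vertex-disjoint directed paths from inputs to direct predecessors of $v$, allowing paths of length zero. Set

$$\kappa=\max_v\kappa_v\le\max_v k_v,\qquad \beta^*=\frac12+\frac s\kappa .$$

### B. Sobol indices

For $A\subseteq[n]=\{1,\dots,n\}$ and an independent copy $\xi'$ of $\xi$, put

$$T_A=\mathbb E\big[y(\xi)\,y(\xi_A,\xi'_{A^c})\big].\tag{1}$$

Then $T_A-T_\emptyset=\operatorname{Var}\mathbb E[y\mid\xi_A]$. The first-order and total indices are

$$S_j=\frac{T_{\{j\}}-T_\emptyset}{T_{[n]}-T_\emptyset},\qquad ST_j=\frac{T_{[n]}-T_{[n]\setminus\{j\}}}{T_{[n]}-T_\emptyset}.\tag{2}$$

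### C. Experiments and minimax error

A *run* chooses $\xi$ and observes every node exactly. An *$r$-batch method* is a randomized procedure that makes at most $m$ runs in $r$ groups. Each group is chosen using only the observations from earlier groups. The value $r=\infty$ means fully sequential design. Network PCE, as used in [2], is a one-batch method.

Let $e_r(m)$ be the infimum, over these methods, of the largest root mean squared error over $\mathcal F$ and over the $2n$ indices. Write $e_r^\circ(m)$ for the same quantity over $\mathcal F^\circ$. Write $e_r^{\rm out}(m)$ for the quantity over $\mathcal F$ when runs reveal only $y$. The graph is known in every case.

### D. Three classical facts

- **(F1) Menger's theorem [12].** Some set of $\kappa_v$ nodes meets every path from an input to a direct predecessor of $v$.
- **(F2) Entropy [13].** A bounded subset of $C^s([0,1]^k)$ has a sup-norm $t$-net whose size has logarithm at most $Ct^{-k/s}$, for $0<t\le1$.
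- **(F3) Polynomial reproduction [14].** There is $K=K(k,p)$ with the following property. Cut a $k$-dimensional box into $K^k$ congruent sub-boxes and choose a point $Z_i$ in each. For every $z$ in the box there is $\gamma$ with $\|\gamma\|_1\le2$ such that $P(z)=\sum_i\gamma_iP(Z_i)$ for all polynomials $P$ of degree at most $p$.

For (F3), Markov's inequality gives $\sup|P|\le2\max_i|P(Z_i)|$ when $K>4kp^2$, and the Hahn–Banach theorem then supplies $\gamma$.

## III. METHODOLOGY

We first reduce the problem to estimating a mean. We then construct a surrogate with a computable error bound and use that bound to choose successive batches. The last three subsections prove the rates.

### A. Reduction to a mean

**Lemma 1.** *We have $\kappa\ge2$. To prove an upper bound on $e_r$ or $e_r^{\rm out}$, it suffices to prove the corresponding bound for estimating the output mean of networks with in-degree at most $\kappa$ and bounded $C^s$ node functions.*

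*Proof.* Take a minimum separating set in (F1). It consists of proper ancestors of $v$. Substitute the node equations backward from $v$, stopping at this set. This expresses $x_v$ as a function of $\kappa_v$ earlier nodes. Since $s\ge1$, the composition has $C^s$ norm at most $C$. Doing this for every $v$ gives a network of in-degree at most $\kappa$ with the same node values.

If $\kappa=1$, the output would always depend on only one input. This is false when every node averages its predecessors, so $\kappa\ge2$.

The integrand in (1) is the output of two copies of the new network followed by a product node. One run of it costs two runs of $G$. Estimate the at most $2n+2$ means in (2) in parallel, and truncate the estimated denominator below at $\sigma^2$. The error of each index is then at most $C$ times the sum of the errors of the means. ∎

### B. A network surrogate with an error certificate

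Consider a network of in-degree at most $\kappa$, and put $d=1+\binom{\kappa+p}{p}$. Let $Z_1,Z_2,\dots$ be the observed values of $z_v$. For $z\in[0,1]^{k_v}$, solve the linear program

$$\epsilon_v(z)=\min_{\|\gamma\|_1\le d}\Big\{\sum_i|\gamma_i|\,|Z_i-z|^s+\sum_{|\alpha|\le p}\Big|\sum_i\gamma_i(Z_i-z)^\alpha-\mathbf 1_{\alpha=0}\Big|\Big\},\tag{3}$$

where $\alpha$ runs over multi-indices and $|\alpha|$ is the total degree. Let $\hat f_v(z)$ be $\sum_i\gamma_if_v(Z_i)$, clipped to $[0,1]$, for the minimizer of least Euclidean norm.

Composing these functions along the graph gives predictions $\hat z_v(\xi)$, $\hat x_v(\xi)$, and $\hat y(\xi)$. For a sample size $M$, define

$$w=M^{-s/\kappa}+\sum_v\epsilon_v(\hat z_v),\qquad \bar w=M^{-s/\kappa}+\sum_v\epsilon_v(z_v).$$

The *certificate* $w(\xi)$ can be computed without running the process at $\xi$. The function $\bar w$ is used only in the analysis.

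**Lemma 2.** *Pointwise, $|\hat y-y|\le C\bar w$ and $c\bar w\le w\le C\bar w$. Adding runs does not increase $\bar w$.*

*Proof.* Taylor's theorem at $z$ gives $|\hat f_v(z)-f_v(z)|\le C\epsilon_v(z)$. Since $f_v$ is Lipschitz,

$$|\hat x_v-x_v|\le C\epsilon_v(\hat z_v)+C|\hat z_v-z_v|.\tag{4}$$

The objective in (3) is Lipschitz in $z$, uniformly in $\gamma$ and the data. Hence $\epsilon_v$ is Lipschitz, and (4) also holds with $\epsilon_v(z_v)$ in place of $\epsilon_v(\hat z_v)$.

Induction in topological order gives $\max_v|\hat x_v-x_v|\le C\min\{w,\bar w\}$. The Lipschitz property then gives $|w-\bar w|\le C\min\{w,\bar w\}$. Finally, new runs enlarge the feasible set in (3). ∎

The intermediate variables may be dependent or have singular laws. The next lemma needs no assumption on them. For $q>0$, put $\Delta_q=M^{-\min\{qs/\kappa,\,1\}}$, multiplied by $\log M$ if $qs=\kappa$.

**Lemma 3.** *Suppose that the data include $M$ independent runs drawn from any input law $\rho$. Then*

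$$\mathbb E\Big(\int\bar w^q\,d\rho\Big)^2\le C\Delta_q^2 ,$$

*where $C$ may depend on $q$ but not on $\rho$.*

*Proof.* Fix $v$ and a box $Q$ with sides at most $h$. A family of points *represents* $z\in Q$ if $P(z)=\sum_i\gamma_iP(Z_i)$ for all polynomials of degree at most $p$, where $\|\gamma\|_1\le d$ and only points of the family in $Q$ are used. If the data represent $z$, then $\epsilon_v(z)\le dh^s$.

Every finite family in $Q$ has a *core* of at most $d$ members that represents the whole family. To see this, choose among its evaluation functionals a basis of their span with largest absolute determinant. By Cramer's rule, all coefficients in this basis have modulus at most 1. This is the barycentric spanner of [15].

Let $\pi_Q$ be the $\rho$-probability that $z_v$ lies in $Q$ and is not represented by the $M$ runs. We use a compression argument [16]. Among $M+1$ runs, at most $d$ lie in $Q$ and are not represented by the others.

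Among $M+2$ runs, consider a pair in $Q$ neither of whose members is represented by the other $M$ runs. One member must belong to a fixed core of the runs in $Q$. After deleting it, the second must belong to a fixed core of the remainder. There are thus at most $2d^2$ such ordered pairs. Exchangeability gives

$$\mathbb E\pi_Q\le d/M,\qquad \mathbb E\pi_Q^2\le2d^2/M^2.\tag{5}$$

Partition $[0,1]^{k_v}$ into cubes of side $2^{-j}$. By (5) and Minkowski's inequality, the random variable $\rho\{\epsilon_v(z_v)>d2^{-js}\}$ has $L^2$ norm at most $\min\{1,C2^{j\kappa}/M\}$.

Taking $\gamma=0$ in (3) shows that $\epsilon_v\le1$. Therefore

$$\epsilon_v^q\le C\sum_{j\ge0}2^{-jsq}\,\mathbf 1\{\epsilon_v>d2^{-js}\}.\tag{6}$$

The claim follows because $\sum_j2^{-jsq}\min\{1,2^{j\kappa}/M\}\le C\Delta_q$ and $M^{-qs/\kappa}\le\Delta_q$. ∎

### C. Batched estimation

Each batch is drawn with density proportional to a higher power of the current certificate.

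**Algorithm 1: Batched estimation of a network mean**

*Input:* the graph, $r$, and $M=\lfloor m/(r+1)\rfloor$. Set $q=2/(2r-1)$, $w_0=1$, and $I_0=1$.

1. For $i=1,\dots,r$, make $M$ independent runs from
$$d\rho_i=I_{i-1}^{-1}\,w_{i-1}^{(i-1)q}\,d\mu .$$
Compute the certificate $w_i$ from these runs and the earlier ones. Put $I_i=\int w_i^{iq}d\mu$.
2. In batch $r$, also make $M$ further independent runs $\xi^{(1)},\dots,\xi^{(M)}$ from $\rho_r$. Do not use them in the surrogate.
3. With the final surrogate $\hat y$, return
$$\int\hat y\,d\mu+\frac1M\sum_{t=1}^M(y-\hat y)(\xi^{(t)})\,\frac{d\mu}{d\rho_r}(\xi^{(t)}).$$

The integrals involve only fitted functions and cost no runs.

### D. Theoretical result for general networks

All our lower bounds use one lemma. Let $S$ denote either $S_j$ or $ST_j$. Then $S(y)=\|\Pi y\|_2^2/\operatorname{Var}(y)$, where $\Pi y$ is $\mathbb E[y\mid\xi_j]-\mathbb Ey$ or $y-\mathbb E[y\mid\xi_{-j}]$, respectively. Both maps are orthogonal projections. The derivative of $S$ at $y$ in direction $b$ is therefore $\int\phi_yb\,d\mu$, where

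$$\phi_y=\frac{2\{\Pi y-S(y)(y-\mathbb Ey)\}}{\operatorname{Var}(y)}.\tag{7}$$

If $y$ is additive in the inputs, both choices of $S$ give the same $\phi_y$.

**Lemma 4.** *Let $a$ be a random parameter, and let $\omega_1,\dots,\omega_J$ be fair signs, independent of each other and of $a$. Consider networks in the class with outputs $y=y_0+\sum_i\omega_ib_i$, where $y_0$ and $b_i\ge0$ are determined by $a$. Suppose that, for a constant $c_0>0$:*

1. *the sets $\{b_i>0\}$ are disjoint, and $\max_i\|b_i\|_\infty$ is sufficiently small in terms of $c_0$;*
2. *$\operatorname{Var}(y_0)\ge c_0$ and $\int\phi_{y_0}b_i\,d\mu\ge c_0\int b_i\,d\mu$;*
3. *the observation at $\xi$ depends on $\omega_i$ only if $b_i(\xi)>0$.*

*Call $b_i$ missed if it vanishes at every run. Then every method satisfies*

$$\mathbb E(\hat S-S)^2\ge\frac{c_0^2}{4}\sum_i\mathbb E\Big[\mathbf 1\{b_i\text{ is missed}\}\Big(\int b_i\,d\mu\Big)^2\Big].$$

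*Proof.* The map $\Pi$ has norm at most 2 in the sup norm, so (7) is Lipschitz in that norm near $y_0$. Hence $\|\phi_y-\phi_{y_0}\|_\infty\le c_0/2$ whenever $y=y_0+\sum_it_ib_i$ with $|t_i|\le1$. Changing $\omega_i$ from $-1$ to $1$ thus raises $S$ by at least $c_0\int b_i\,d\mu$, whatever the other signs are.

Condition on $a$, the method's random seed, and all observations. The signs of the missed terms remain independent and fair. For each of them, the conditional mean of $S\omega_i$ is at least $(c_0/2)\int b_i\,d\mu$. Bessel's inequality bounds the conditional variance of $S$ below by the sum of the squares of these means. ∎

Below, $\psi\ge0$ is a fixed nonzero smooth function supported in the open unit cube. The function $\chi:\mathbb R\to[0,1]$ is smooth, equals 1 on $(-\infty,1]$, and vanishes on $[2,\infty)$. Signed sums of disjoint translates of $h^s\psi(\cdot/h)$ have $C^s$ norm bounded uniformly in $h\le1$.

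**Theorem 5.** *For every $G$ and finite $r\ge1$:*

*(a) $e_r(m)\le Cm^{-\min\{r,\beta^*\}}$, with an additional factor $(\log m)^{r-1/2}$ if $r=\beta^*$.*

*(b) The bound in (a) for $r=1$ also holds for $e_1^{\rm out}(m)$.*

*(c) $e_\infty(m)\ge e_\infty^\circ(m)\ge cm^{-\beta^*}$.*

*Proof.* (a) By Lemma 1, it suffices to analyze Algorithm 1. Lemma 2 gives $w_i\le Cw_{i-1}$, so

$$I_i\le C\int w_{i-1}^{(i-1)q}w_i^q\,d\mu=CI_{i-1}\int w_i^q\,d\rho_i .$$

Apply Lemmas 2 and 3 conditionally on the earlier batches. This gives $\mathbb EI_i^2\le C\Delta_q^2\,\mathbb EI_{i-1}^2$, and hence $\mathbb EI_{r-1}^2\le C\Delta_q^{2r-2}$.

Given the runs in Step 1, the estimate is unbiased. Its conditional variance is at most

$$\frac CM I_{r-1}^2\int w_r^2\,w_{r-1}^{-2(r-1)q}\,d\rho_r\le\frac CM I_{r-1}^2\int w_r^q\,d\rho_r ,$$

because $2-2(r-1)q=q$. One more application of Lemma 3 bounds the mean squared error by $C\Delta_q^{2r-1}/M$. This equals $CM^{-2\min\{r,\beta^*\}}$, multiplied by $(\log M)^{2r-1}$ when $r=\beta^*$.

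(b) Again use Lemma 1. By (F2) and Lipschitz propagation along the graph, the possible outputs have a sup-norm $t$-net of size $N(t)$ with $\log N(t)\le Ct^{-\kappa/s}$. Draw $M$ inputs from $\mu$, and choose any possible output $g$ that agrees with $y$ at all of them.

Suppose that $\mu\{|g-y|>2t\}>\delta$. A net element $g'$ within $t$ of $g$ then has $\mu\{|g'-y|>t\}>\delta$, although $|g'-y|\le t$ at all $M$ inputs. By a union bound, this has probability at most $N(t)e^{-M\delta}$. Integrating over $\delta$ gives

$$\mathbb E\,\mu\{|g-y|>2t\}\le\min\{1,Ct^{-\kappa/s}/M\}.$$

Integrating over $t$ now gives $\mathbb E\|g-y\|_2^2\le C\Delta_2$. Use $g$ as a control variate for $M$ further inputs from $\mu$. The mean squared error is at most $C\Delta_2/M$, and all runs belong to one batch.

(c) Choose $v$ with $\kappa_v=\kappa$. Relabel the inputs so that the disjoint paths start at $\xi_1,\dots,\xi_\kappa$. Let the nodes on these paths copy their inputs to $v$, and let the nodes on a path from $v$ to the sink copy $x_v$. Every other node copies an arbitrary predecessor. Take

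$$x_v=y_0+\sum_{i=1}^{2m}\omega_ib_i,\qquad y_0=\frac{1+\xi_1+\xi_2}{4}.$$

Here the $b_i$ are translates of $h^s\psi(\cdot/h)$ in the first $\kappa$ inputs, with $h\asymp m^{-1/\kappa}$. They have disjoint supports inside $\{\xi_1\ge2/3,\ \xi_2\le1/3\}$. These networks belong to $\mathcal F^\circ$.

For $j=1$, (7) gives $\phi_{y_0}=24(\xi_1-\xi_2)$, which is at least 8 on the supports. At least $m$ terms are missed. Lemma 4 gives mean squared error at least $cm\,h^{2s+2\kappa}\ge cm^{-2\beta^*}$. ∎

For every graph, any integer number $r>\beta^*$ of batches therefore attains the optimal order $m^{-\beta^*}$. If $s<\kappa/2$, one batch of output observations already does so. Parts (a) and (b) hold for any known independent input laws on $[0,1]$, since their proofs do not use uniformity.

### E. The batches are necessary

The *series network* with $n$ inputs is given by $x_1=\xi_1$, $x_t=f_t(x_{t-1},\xi_t)$ for $2\le t\le n$, and $y=x_n$. It has $\kappa=2$.

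**Theorem 6.** *Let $r,\ell\ge1$ be integers, and let $G$ be the series network.*

*(a) If $n\ge r(\ell+1)+4$, then $e_r(m)\ge c\,m^{-r-2(s+s^2+\dots+s^r)/\ell}$.*

*(b) If $n\ge\ell+5$, then $e_\infty^{\rm out}(m)\ge c\,m^{-1-2s/\ell}$.*

*Proof.* We place $r$ locks in series. Each lock has a hidden key that can be learned only from runs that pass the preceding lock.

*Construction.* Define $h$ by $rm(8h)^\ell=1/2$, so that $h\le1/8$. Put $\eta_0=1$ and $\eta_i=(\eta_{i-1}h^2)^s$. Let $x_2=1$, and let the next $r(\ell+1)$ stages form the locks.

Lock $i$ begins with $\ell$ stages of the form

$$x\mapsto x\{1-(\xi_t-a_t)^2\},$$

where the $a_t$ are independent and uniform on $[1/4,3/4]$. These $\ell$ numbers are its key. Its last stage is

$$x\mapsto\eta_i\,\chi\big((1-x/\eta_{i-1})/h^2\big).$$

The choice of $\eta_i$ keeps all $C^s$ norms bounded independently of $m$.

The state entering lock $i$ lies in $[0,\eta_{i-1}]$. Let $\delta_i$ be the Euclidean distance between the lock's first $\ell$ inputs and its key. The product of the $\ell$ factors lies between $1-\delta_i^2$ and $e^{-\delta_i^2}$. Since $1-e^{-4h^2}\ge2h^2$, we obtain three facts:

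- If the entering state is $\eta_{i-1}$ and $\delta_i\le h$, the exiting state is $\eta_i$.
- If $\delta_i\ge2h$, the exiting state is 0.
- If the entering state is 0, every node in the lock is 0, whatever the key.

Let $u$ be the state leaving the last lock, and copy it to $x_{n-2}$. With a fair sign $\omega$, set

$$x_{n-1}=\xi_{n-1}(1+\omega x_{n-2})/2,\qquad y=x_{n-1}/2+\xi_n/4 .$$

Then $\operatorname{Var}(y)\ge1/192$, and $y=y_0+\omega b$ with $y_0=(\xi_{n-1}+\xi_n)/4$ and $b=u\xi_{n-1}/4$.

For $j=n-1$, we have $\phi_{y_0}=24(\xi_{n-1}-\xi_n)$. As $u$ does not depend on the last two inputs, $\int\phi_{y_0}b\,d\mu=4\int b\,d\mu$. So Lemma 4 applies. By the first fact,

$$\int b\,d\mu\ge c\,\eta_rh^{\ell r}\ge c\,m^{-r-2(s+\dots+s^r)/\ell}.$$

It remains to show that $b$ is missed with probability at least $1/2$.

*(a)* Let $\mathcal E_i$ be the event that every run in batches $1,\dots,i$ has $\delta_i\ge2h$, and let $\mathcal E_0$ be the sure event. A point chosen independently of a key is within $2h$ of it with probability at most $(8h)^\ell$. The first batch is independent of the first key, so $\mathbb P(\mathcal E_1^c)\le m(8h)^\ell$.

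For $i\ge2$, run the method with the same seed on a modified network in which the exit of lock $i-1$ is forced to be 0. By the third fact, its inputs are independent of key $i$. On $\mathcal E_{i-1}$, the actual and modified observations agree throughout batches $1,\dots,i-1$. The inputs therefore agree throughout batches $1,\dots,i$. Hence

$$\mathbb P(\mathcal E_{i-1}\setminus\mathcal E_i)\le m(8h)^\ell .$$

Summing gives $\mathbb P(\mathcal E_r)\ge1/2$. On this event $b$ is missed.

*(b)* Use one lock, and run the sequential method with the same seed on the output $y_0$. Its inputs are independent of the key. With probability at least $1/2$, all of them have $\delta_1\ge2h$. On that event the actual experiment is identical, so $b$ is missed. ∎

Call $\liminf_{m\to\infty}\{-\log e(m)/\log m\}$ the *exponent* of a sequence $e(m)$.

**Corollary 7.** *Fix $k\ge2$ and $1\le r\le\infty$. Over all graphs of in-degree at most $k$, the infimum of the exponent of $e_r$ is $\min\{r,\frac12+\frac sk\}$. The infimum of the exponent of $e_r^{\rm out}$ is $\min\{1,\frac12+\frac sk\}$.*

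*Proof.* Theorem 5(a) and (b) show that the exponents are at least these values. For the reverse inequalities, apply Theorem 5(c) to a single node with $k$ inputs, and let $\ell\to\infty$ in Theorem 6. ∎

### F. The exact one-batch exponent on trees

Now suppose that $G$ is a tree, meaning that every node except the sink has exactly one outgoing edge. Then $\kappa_v=k_v$, and the direct predecessors of a node are independent.

Let $n_u$ be the number of inputs upstream of $u$, with $n_u=1$ if $u$ is an input. Put $\theta=\min\{s,2\}$. For each non-input node $v$, let $\beta_v$ be the unique solution of

$$\sum_{u\to v}\max\Big\{\beta_v-\frac12,\ (\beta_v-1)\frac{n_u}{\theta}\Big\}=s .\tag{8}$$

The left side is continuous and strictly increasing in $\beta_v$. We have $\beta_v\le\frac12+s/k_v$, with equality if $\beta_v\le1$. Set $\beta_G=\min_v\beta_v$.

The second term in (8) reflects how rarely a node comes near its extreme values. To quantify this, let $\rho$ be the product arcsine law, obtained by taking $\xi_j=(1+\cos t_j)/2$ with independent uniform angles $t_j$. Note that $d\mu/d\rho\le(\pi/2)^n$.

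**Lemma 8.** *Consider a network in $\mathcal F^\circ$, and put $\nu_u=\max\{1,n_u/\theta\}$. Let $H$ be an interval of length $h$ inside the range of $x_u$. Let $\delta$ be the distance from its midpoint to the nearer endpoint of that range. Then*

$$\rho\{x_u\in H\}\ge c\,h\,\delta^{\nu_u-1}.$$

*Proof.* As a function of its $n_u$ angles, $x_u$ is a periodic function $g$ with bounded $C^s$ norm. Let its range be $[g_-,g_+]$. By symmetry, suppose that $g_-$ is the nearer endpoint. Since $h\le2\delta$, the middle half $H'$ of $H$ lies in $[g_-+\delta/2,\ g_+-\delta/2]$, and it lies below $g_-+2\delta$.

If $\theta>1$, a step of length $\tau$ against the gradient gives

$$0\le g-g_--\tau\|\nabla g\|_2+C\tau^\theta .$$

Taking $\tau=(g-g_-)^{1/\theta}$ yields Glaeser's inequality [17],

$$\|\nabla g\|_2\le C(g-g_-)^{1-1/\theta}.$$

For $\theta=1$, we use the Lipschitz bound in its place.

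Choose a minimizer and a maximizer of $g$ in one period cell. Within distance $c\delta^{1/\theta}$ of either point, $g$ differs from its extreme value by at most $\delta/2$. Translate the segment joining the two points by orthogonal vectors of length at most $c\delta^{1/\theta}$.

Along every translated segment, $g$ crosses $H'$ with slope at most $C\delta^{1-1/\theta}$. It therefore spends length at least $ch\delta^{1/\theta-1}$ in $H'$. The segments have a cross-section of volume $c\delta^{(n_u-1)/\theta}$ and meet a bounded number of period cells. Fubini's theorem gives probability at least $ch\delta^{n_u/\theta-1}$. This suffices because $\delta\le1$. ∎

**Theorem 9.** *For every tree,*

$$c\,m^{-\beta_G}\le e_1^\circ(m)\le C\,m^{-\beta_G}(\log m)^{C}.$$

*Proof.* *Upper bound.* Fit the surrogate of Sec. III-B to $G$ using two independent samples of size $M\asymp m$ from $\rho$. Fix $v$, and write $k=k_v$ and $h=2^{-j}$. We claim that

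$$h^{2s}\,\mathbb E\,\rho\{\epsilon_v(z_v)>dh^s\}\le C(1+j)^kM^{1-2\beta_v}.\tag{9}$$

If $\beta_v\le1$, then $2\beta_v-1=2s/k\le1$. By (5), the expectation in (9) is at most $\min\{1,dh^{-k}/M\}\le(dh^{-k}/M)^{2s/k}$. This proves the claim in that case.

Otherwise, put $\lambda=2\beta_v-2>0$. Because $G$ is a tree, the range of $z_v$ is a box. Its side lengths lie in $[2\sigma,1]$. Divide each side into $2^j$ equal parts. Label a resulting box $Q$ by its positions $l_u\in\{1,\dots,2^j\}$, counted from the nearer end of each side. Each label occurs at most $2^k$ times.

By independence and Lemma 8, each of the $K^k$ sub-boxes of $Q$ in (F3) has probability at least $cW_Q$, where

$$W_Q=\prod_{u\to v}h^{\nu_u}l_u^{\nu_u-1}.$$

The second sample leaves some sub-box empty with probability at most $K^ke^{-cMW_Q}\le C(MW_Q)^{-\lambda}$. If it leaves none empty, then by (F3) it represents every point of $Q$.

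Independently, by (5), the mass in $Q$ not represented by the first sample has mean at most $d/M$. Multiplying the two bounds and summing over $Q$ gives

$$
\begin{aligned}
\mathbb E\,\rho\{\epsilon_v(z_v)>dh^s\}
&\le CM^{-1-\lambda}\prod_{u\to v}\sum_{l=1}^{2^j}\big(h^{\nu_u}l^{\nu_u-1}\big)^{-\lambda}\\
&\le C(1+j)^kM^{-1-\lambda}\,h^{-\sum_{u\to v}\max\{\lambda\nu_u,\,\lambda+1\}} .
\end{aligned}
$$

By (8), the sum in the last exponent equals $2s$. This proves (9).

Insert (9) into (6) with $q=2$, for $j\le\lceil\log_2M\rceil$. The remaining terms total at most $CM^{-2s}\le CM^{1-2\beta_v}$. Lemma 2, the bound on $d\mu/d\rho$, and $\beta_G\le\beta^*$ now give

$$\mathbb E\|\hat y-y\|_{L^2(\mu)}^2\le CM^{1-2\beta_G}(\log M)^C.$$

Estimate each required $T_A$ from $M$ further independent draws of $(\xi,\xi')$, using $\hat y(\xi)\hat y(\xi_A,\xi'_{A^c})$ as a control variate. The residual has $L^2$ norm at most $2\|\hat y-y\|_{L^2(\mu)}$. The mean squared error is therefore at most $CM^{-2\beta_G}(\log M)^C$. All inputs can be chosen in advance, and (2) completes the upper bound.

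*Lower bound.* Choose $v$ with $\beta_v=\beta_G$. Let $U$ be the set of its direct predecessors for which the second term in (8) is strictly larger than the first. If $U$ is empty, then $\beta_v=\frac12+s/k_v\ge\beta^*$, and Theorem 5(c) applies.

Otherwise, every $u\in U$ has $n_u\ge2$. Put $k'=k_v-|U|$ and $D=k'+\sum_{u\in U}n_u/\theta$. Equation (8) becomes

$$\beta_G=1+\frac{s-k'/2}{D}.\tag{10}$$

For each $u\in U$, make

$$x_u=\sum_{i\text{ upstream of }u}\tau_i|\xi_i-a_i|^\theta .$$

Any sufficiently small positive weights $\tau_i$ can be realized in the tree. Each node in the subtree averages its predecessors, after replacing any input $\xi_i$ among them by a suitable multiple of $|\xi_i-a_i|^\theta$. These functions have bounded $C^s$ norms.

Fix $u_1\in U$ and an input $j$ upstream of it. Take $\tau_j=2\tau$ and all other weights equal to $\tau$, for a small constant $\tau$. Let the other $k'$ predecessors of $v$ copy inputs, and denote their values by $z'$. Copy $x_v$ to the sink, and let all remaining nodes copy a predecessor.

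Put $y_0=1/4+x_{u_1}/2$. When all $a_i=1/2$, the index of input $j$ is $4/(n_{u_1}+3)$. At the center of the input cube, (7) is then a positive multiple of

$$-2+\frac{4(n_{u_1}+1)}{n_{u_1}+3}=\frac{2(n_{u_1}-1)}{n_{u_1}+3}>0 .$$

By continuity, $\phi_{y_0}\ge c_0$ whenever $a$ and the inputs upstream of $u_1$ lie in a fixed small cube about the center. Draw $a$ uniformly from the concentric cube of half that side length.

Let $1/h$ be an integer. Divide the domain of $z'$ into $J=h^{-k'}$ cubes with corners $\zeta_i$, and set

$$x_v=y_0+\sum_{i=1}^J\omega_ib_i,\qquad b_i=h^s\,\psi\Big(\frac{z'-\zeta_i}{h}\Big)\prod_{u\in U}\chi(x_u/h).$$

If $k'=0$, omit the factor $\psi$. For small $h$, these networks belong to $\mathcal F^\circ$.

On the support of $b_i$, every input upstream of $U$ is within $Ch^{1/\theta}$ of its key coordinate. Hence Lemma 4 applies. Also, $\int b_i\,d\mu\ge ch^{s+D}$.

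The runs of a one-batch method are independent of $a$. Each meets at most one support, and does so with probability at most $Ch^{D-k'}$. The expected number of terms that are not missed is thus at most $Cmh^DJ$. Choose $h\asymp m^{-1/D}$ so that this is at most $J/2$. Lemma 4 and (10) give mean squared error at least

$$cJh^{2s+2D}\ge c\,m^{-2-(2s-k')/D}=c\,m^{-2\beta_G}.\qquad∎$$

## IV. APPLICATIONS

We evaluate the rates on three graphs. For the first two, only the graph is taken from [2]. The inputs and unknown node functions follow Sec. II.

### A. Welding process

The weld volume has six inputs. The energy depends on the volume and five further inputs. This is a tree with $\kappa=6$, so the fully sequential exponent is $\frac12+\frac s6$. On $\mathcal F^\circ$, Theorem 9 gives the one-batch exponent

$$\beta_G=\min\Big\{\frac12+\frac s6,\ \frac{11}{16}+\frac s8\Big\}.$$

A single batch attains the best exponent exactly when $s\le9/2$. Beyond that point, the network behaves like an eight-dimensional problem, although no node has more than six predecessors. The five direct inputs of the energy count fully, and the six inputs behind the volume count one half each.

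For $s=12$, the best one-batch exponent is $35/16$, whereas three batches attain $5/2$.

### B. Injection molding process

This graph is not a tree, because two energy nodes share inputs. The melting energy has five inputs, and $\kappa=5$. By Theorem 5, the fully sequential error has order $m^{-1/2-s/5}$. For $s<5/2$, one batch of output observations attains this order. For $5/2<s<15/2$, two fully observed batches attain it.

### C. Series process

For the series network with $s\ge2$, Theorem 9 gives the one-batch exponent on $\mathcal F^\circ$ as

$$\beta_G=\min\Big\{\frac{s+1}{2},\ 1+\frac{2s-1}{n+1}\Big\}.$$

It tends to 1 as the line grows, although every stage has only two arguments. This limitation applies to every one-batch method, including network PCE with any basis or sparsity rule. Any integer number $r>(s+1)/2$ of batches attains exponent $(s+1)/2$ for every $n$.

## V. CONCLUSION

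This paper separates the value of knowing a network from the value of observing it, for Hölder node functions and noiseless runs. Knowing the graph gives the locally determined rate as long as that rate is slower than $1/m$. To pass that threshold uniformly over graphs, one needs both intermediate observations and repeated batches. Each batch gains one power of $1/m$ until the optimal exponent $\frac12+s/\kappa$ is reached. On trees with node variances bounded below, equation (8) gives exactly the exponent available from one batch.

Some finer questions remain open. We have not determined the exponent of each individual DAG when $r<\beta^*$, apart from the one-batch tree case. We do not know whether the variance condition in Theorem 9 or the logarithmic factors can be removed. The constants may also grow quickly with the size of the network, so the practical performance of Algorithm 1 remains to be studied.
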